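# A SHORT CONVERGENCE PROOF FOR A BREGMAN PROJECTION ALGORITHM IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Yuan's strong convergence theorem for a Bregman projection algorithm. The algorithm finds a common solution, assumed to exist, of a maximal monotone inclusion and a monotone generalized equilibrium problem in a reflexive Banach space. The proof rests on two consequences of the three-point identity and uses no estimate in the dual space. The function generating the distance is assumed convex, Gâteaux differentiable, strongly coercive, and bounded and uniformly convex on bounded sets. Its uniform smoothness, required in the original theorem, is not needed.

**Keywords.** Bregman projection; Equilibrium problem; Monotone operator; Three-point identity.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C33.

## 1. Introduction

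Equilibrium problems and monotone inclusions are often solved by averaging the current point with its image under a resolvent. In infinite dimensions such iterations may converge only weakly. The shrinking projection method of Takahashi, Takeuchi and Kubota [1] obtains strong convergence by projecting one point onto a decreasing sequence of convex sets. Takahashi and Zembayashi [2] adapted it to equilibrium problems in Banach spaces, Kimura and Takahashi [3] streamlined its analysis through Mosco convergence, and Reich and Sabach [4] gave a Bregman version. Yuan [5, Theorem 3.1] proved strong convergence for a Bregman scheme combining the resolvent of a monotone operator, an averaging step and an equilibrium step.

The main work in [5] is to undo the averaging, which takes place in the dual space. This requires the gauge of uniform convexity of the conjugate $g^*$ of the generating function $g$, the uniform continuity of $\nabla g$ and $\nabla g^*$, and separate estimates for the averaged point. The recent analysis of a related scheme in [6] also relies on uniform convexity of $g^*$ and uniform continuity of $\nabla g^*$.

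The aim of this paper is to remove that work. We substitute the average directly into the equilibrium step, so that the averaged point disappears. What remains is a pair of inequalities between Bregman distances, (3.1) and (3.2), valid for arbitrary test points. Tested at a solution, they show that no solution is cut off and that the resolvent residual vanishes. Passed to the limit, they show that the limit is a solution. No theory of nonexpansive-type mappings or of set convergence is needed.

The ingredients are classical, and the contribution lies in their arrangement. The three-point identity is from [7], and its use for monotone resolvents goes back to [8]. Keeping the resolvent residual in an averaged iteration is an idea found in [9]. The Cauchy argument is the usual one, used also in [5], and testing the shrinking sets at the limit follows [3]. Lemma 2.1 is a form of sequential consistency [10], and Lemma 2.2 follows Minty's method as developed in [11]. We prove both lemmas. The theorems of Browder and Fan are quoted only to show that the iterates exist.

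Section 2 contains the preliminaries. Section 3 contains the theorem, its proof and its special cases.

## 2. Preliminaries

Throughout, $E$ is a real reflexive Banach space and $C\subset E$ is nonempty, closed and convex. The function $g:E\to\mathbb R$ satisfies the following condition.

**(G)** $g$ is convex, Gâteaux differentiable, bounded on bounded sets, strongly coercive (that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$), and uniformly convex on bounded sets.

We use only the midpoint case of uniform convexity: for each $\varepsilon>0$, the quantity $g(x)+g(y)-2g(\frac{x+y}2)$ has a positive lower bound when $x,y$ range over a bounded set with $\|x-y\|=\varepsilon$.

The Bregman distance is $D(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle\ge0$. Expanding the definition gives the three-point identity
$$\langle z-u,\nabla g(u)-\nabla g(x)\rangle=D(z,x)-D(z,u)-D(u,x).\tag{2.1}$$
The function $g$ is continuous and strictly convex. Its gradient is bounded on bounded sets and norm-to-weak\* continuous [12, Chapter 2]. Hence **$D(z,\cdot)$ is continuous** for every $z$. For each $x^*\in E^*$, the function $g-\langle\cdot,x^*\rangle$ has a unique minimizer, so $\nabla g$ is a bijection. Its inverse is $\nabla g^*$.

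Likewise, $D(\cdot,x)$ has a unique minimizer $Proj^g_Kx$ on each nonempty closed convex set $K$. By (2.1), its first-order optimality condition reads
$$D(z,Proj^g_Kx)\le D(z,x)-D(Proj^g_Kx,x),\quad\forall z\in K.\tag{2.2}$$

Let $A:E\to2^{E^*}$ be maximal monotone. By monotonicity and maximality,
$$0\in Ap\iff\langle p-z,z^*\rangle\le0\ \text{ whenever } z^*\in Az.\tag{2.3}$$
Browder's theorem ([13]; see also [14, Chapter 32]) states that $T+A$ is surjective if $T:E\to E^*$ is monotone, hemicontinuous and bounded on bounded sets, and $\langle x-a,Tx\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$ for some $a\in Dom(A)$. It applies to $T=\nabla g$, since $\langle x-a,\nabla g(x)\rangle\ge g(x)-g(a)$. Thus, for $s>0$, the resolvent $J_s^A=(\nabla g+sA)^{-1}\nabla g$ is defined on all of $E$. It is single-valued because $\nabla g$ is strictly monotone.

Let $f:C\times C\to\mathbb R$ satisfy, for all $x,y,z\in C$:

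(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Let $B:C\to E^*$ be continuous and monotone, and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Put
$$F(x,y)=f(x,y)+\langle y-x,Bx\rangle+\varphi(y)-\varphi(x).$$
Each of $\langle y-x,Bx\rangle$ and $\varphi(y)-\varphi(x)$ satisfies (A1)–(A4), and hence so does $F$. The solution set of the generalized equilibrium problem is
$$EP(f,B,\varphi)=\{p\in C:F(p,y)\ge0,\ \forall y\in C\}.$$

**Lemma 2.1.** *For all $R,\varepsilon>0$ there is $\delta>0$ such that $\|x\|\le R$ and $\|x-y\|\ge\varepsilon$ imply $D(x,y)\ge\delta$ and $D(y,x)\ge\delta$.*

**Proof.** Write $y=x+\tau h$ with $\|h\|=1$ and $\tau\ge\varepsilon$. Put $\psi(t)=g(x)+g(x+th)-2g(x+\frac t2h)$. Since $\nabla g$ is monotone, $\psi'(t)\ge0$ for $t\ge0$. Uniform convexity therefore gives $\psi(\tau)\ge\psi(\varepsilon)\ge\delta$, with $\delta>0$ depending only on $R$ and $\varepsilon$. Finally, with $m=\frac{x+y}2$,
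$$\psi(\tau)=D(x,y)-2D(m,y)=D(y,x)-2D(m,x).\qquad\square$$

**Lemma 2.2.** (1) *For $p\in C$,*
$$p\in EP(f,B,\varphi)\iff F(z,p)\le0,\quad\forall z\in C.\tag{2.4}$$
(2) *For $x\in E$ and $r>0$, there is $u\in C$ such that $rF(u,y)+\langle y-u,\nabla g(u)-\nabla g(x)\rangle\ge0$ for all $y\in C$.*

**Proof.** Let $G:E\to\mathbb R$ be Gâteaux differentiable, and put $K(z)=\{u\in C:F(z,u)\le G(z)-G(u)\}$. Suppose that $u\in\bigcap_{z\in C}K(z)$. For $y\in C$, $0<t<1$ and $z_t=u+t(y-u)$, conditions (A1) and (A4) give
$$0\le tF(z_t,y)+(1-t)F(z_t,u)\le tF(z_t,y)+(1-t)\big(G(z_t)-G(u)\big).$$
Dividing by $t$ and using (A3), we get $F(u,y)+\langle y-u,\nabla G(u)\rangle\ge0$. The choice $G=0$ proves "$\Leftarrow$" in (2.4), and "$\Rightarrow$" follows from (A2).

For (2), take $G=D(\cdot,x)/r$. It suffices to show that $\bigcap_zK(z)\neq\emptyset$. Fan's lemma [15] states that compact sets $K(z)$, $z\in C$, in a Hausdorff topological vector space have a common point if every convex combination $u=\sum_i\lambda_iz_i$ of points of $C$ lies in some $K(z_i)$. Our sets are closed and convex. They are bounded because $G$ is strongly coercive and $F(z,\cdot)$ has a continuous affine minorant. Hence they are weakly compact. Moreover,
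$$\sum_i\lambda_iF(z_i,u)\le-\sum_i\lambda_iF(u,z_i)\le-F(u,u)=0\le\sum_i\lambda_i\big(G(z_i)-G(u)\big),$$
so $u\in K(z_i)$ for some $i$. $\square$

By (2.3) and (2.4), the sets $A^{-1}(0)$ and $EP(f,B,\varphi)$ are closed and convex.

## 3. Main results

**Theorem 3.1.** *Let $E$ be a reflexive Banach space and let $g$ satisfy (G). Let $C,A,f,B,\varphi$ and $F$ be as in Section 2, and assume that $\Omega=A^{-1}(0)\cap EP(f,B,\varphi)$ is nonempty. Let $s>0$, $\alpha_n\in[0,1]$ and $r_n>0$, with $\limsup_n\alpha_n<1$ and $\liminf_nr_n>0$. Then the iteration*
$$\begin{cases}
x_0\in E,\quad C_1=C,\quad x_1=Proj^g_{C_1}x_0,\\
y_n=\nabla g^*\big(\alpha_n\nabla g(x_n)+(1-\alpha_n)\nabla g(J_s^Ax_n)\big),\\
u_n\in C\ \text{with}\ r_nF(u_n,y)+\langle y-u_n,\nabla g(u_n)-\nabla g(y_n)\rangle\ge0,\quad\forall y\in C,\\
C_{n+1}=\{z\in C_n:D(z,u_n)\le D(z,x_n)\},\\
x_{n+1}=Proj^g_{C_{n+1}}x_1
\end{cases}$$
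*is well defined, and $\{x_n\}$ converges strongly to $Proj^g_\Omega x_1$.*

This contains [5, Theorem 3.1], whose condition $\liminf_n\alpha_n(1-\alpha_n)>0$ implies $\limsup_n\alpha_n<1$. The further assumptions made there, that $g$ is uniformly smooth on bounded sets and that $Dom(A)\subset C$, are not used.

**Proof.** Given $x_n$, the points $v_n=J_s^Ax_n$, $y_n$ and $u_n$ exist by Section 2. Since $\nabla g(x_n)-\nabla g(v_n)\in sAv_n$, monotonicity and (2.1) give, whenever $z^*\in Az$,
$$s\langle v_n-z,z^*\rangle\le D(z,x_n)-D(z,v_n)-D(v_n,x_n).\tag{3.1}$$
For $z\in C$, condition (A2) and the definitions of $u_n$ and $y_n$ give
$$r_nF(z,u_n)\le\alpha_n\langle z-u_n,\nabla g(u_n)-\nabla g(x_n)\rangle+(1-\alpha_n)\langle z-u_n,\nabla g(u_n)-\nabla g(v_n)\rangle.$$
Applying (2.1) to both terms and discarding $-D(u_n,x_n)$ and $-D(u_n,v_n)$, we obtain
$$r_nF(z,u_n)\le\alpha_nD(z,x_n)+(1-\alpha_n)D(z,v_n)-D(z,u_n).\tag{3.2}$$

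First, take $z=w\in\Omega$ and $z^*=0$. The left sides of (3.1) and (3.2) are then nonnegative, so
$$(1-\alpha_n)D(v_n,x_n)\le D(w,x_n)-D(w,u_n).\tag{3.3}$$
The function $D(\cdot,u_n)-D(\cdot,x_n)$ is continuous and affine. By induction and (3.3), every $C_n$ is therefore closed and convex and contains $\Omega$. In particular, the iteration is well defined.

Next, we show that $x_n$, $u_n$ and $v_n$ have a common limit. The sequence $D(x_n,x_1)=\min_{C_n}D(\cdot,x_1)$ is nondecreasing and bounded by $D(w,x_1)$. Hence it converges, and $\{x_n\}$ is bounded by strong coercivity. For $m\ge n$, (2.2) gives
$$D(x_m,x_n)\le D(x_m,x_1)-D(x_n,x_1).$$
By Lemma 2.1, $\{x_n\}$ is a Cauchy sequence. Its limit $p$ lies in every $C_n$, so $D(p,u_n)\le D(p,x_n)\to0$, and Lemma 2.1 gives $u_n\to p$. The right side of (3.3) now tends to $0$. Thus $D(v_n,x_n)\to0$, and Lemma 2.1 gives $v_n\to p$.

Finally, let $n\to\infty$ in (3.1) and (3.2). Both right sides tend to $0$, by continuity of $D(z,\cdot)$. Using $\liminf_nr_n>0$ and (A4), we get
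$$\langle p-z,z^*\rangle\le0\quad(z^*\in Az),\qquad F(z,p)\le0\quad(z\in C).$$
By (2.3) and (2.4), $p\in\Omega$. Since $D(p,x_1)=\lim_nD(x_n,x_1)\le D(w,x_1)$ for every $w\in\Omega$, we conclude that $p=Proj^g_\Omega x_1$. $\square$

Taking $\varphi=0$, or $\varphi=0$ and $B=0$, gives the corresponding results for the simpler equilibrium problems. The further choice $g=\frac12\|\cdot\|^2$ in a Hilbert space gives the following.

**Corollary 3.2.** *Let $C$ be a nonempty closed convex subset of a Hilbert space. Let $f$ satisfy (A1)–(A4), let $A$ be maximal monotone, and assume that $\Omega=A^{-1}(0)\cap EP(f,0,0)\ne\emptyset$. Let $s,\alpha_n,r_n$ be as in Theorem 3.1, and let $P$ denote the metric projection. Starting from $x_1\in C_1=C$, define*
$$\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)(I+sA)^{-1}x_n,\\
u_n\in C\ \text{with}\ r_nf(u_n,y)+\langle y-u_n,u_n-y_n\rangle\ge0,\quad\forall y\in C,\\
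C_{n+1}=\{z\in C_n:\|z-u_n\|\le\|z-x_n\|\},\\
x_{n+1}=P_{C_{n+1}}x_1.
\end{cases}$$
*Then $\{x_n\}$ converges strongly to $P_\Omega x_1$.*

**Remark 3.3.** The statement of [5, Theorem 3.1] omits the range of $y$ in the definition of $u_n$. Its proof uses $y\in C$, as we have done, but Corollaries 3.2 and 3.3 of [5] are printed with $y\in C_n$. Theorem 3.1 also holds under this reading, provided that $\alpha_n>0$ for all $n$, as is assumed in [5].

To see this, put
$$\ell_n(z)=D(z,u_n)-D(z,x_n),\qquad h_n(z)=r_nF(u_n,z)+(1-\alpha_n)\big(D(z,v_n)-D(z,x_n)\big).$$
The function $h_n$ is convex on $C$. The computation behind (3.2), without (A2) and with $D(u_n,x_n)$ retained, gives
$$\ell_n(z)\le h_n(z)-\alpha_nD(u_n,x_n),\quad\forall z\in C_n.\tag{3.4}$$
For $w\in\Omega$, (A2) and (3.1) give $h_n(w)\le-(1-\alpha_n)D(v_n,x_n)\le0$. By induction, $\Omega\subset C_n$ and (3.3) still hold. As before, $x_n,u_n,v_n\to p$ and $0\in Ap$.

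Suppose that $F(z,p)>0$ for some $z\in C$. By (A2) and (A4), there are $\delta>0$ and $N$ such that $h_n(z)\le-\delta$ for $n\ge N$. By (3.4), for each $n$ either $\ell_n(w)<0$, or $u_n=x_n$ and $\ell_n\equiv0$. Hence $z_t=(1-t)w+tz$ lies in $C_N$ for some small $t\in(0,1)$. Convexity gives $h_n(z_t)\le-t\delta$ for $n\ge N$. By (3.4) and induction, $z_t\in C_n$ and $\ell_n(z_t)\le-t\delta$ for all $n\ge N$. This contradicts $\ell_n(z_t)\to0$. Thus $p\in\Omega$ by (2.4), and $p=Proj^g_\Omega x_1$ as before.
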